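\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title{Null-Controllability Problems for the Heat Equation\\ with Sparse Actuators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the control system $w_t=\Delta w+\mathbf 1_\omega u$ in $\R^n$, $n\ge2$, where $\omega$ is a union of unit balls (actuators), $N(R)$ of which are centered within distance $R$ of the origin. We find the least order of growth of $N(R)$ that allows all states with $e^{a|x|^\beta}w^0\in L^2$, $a>0$, to be null-controllable in a given time. It is $R^{n(1-\beta/2)}\log^{n-1}R$ for $0<\beta<2$ and $\log^nR$ for $\beta=2$. For compactly supported states in the plane, the threshold is found together with its constant. For each $c_0>2$, there is a layout with $N(R)\sim c_0\log^2R$ for which all these states are null-controllable in every time by bounded controls. If $\limsup N(R)/\log^2R<2$, then, whatever the layout, none of them is null-controllable unless it vanishes on the unbounded component of $\R^2\setminus\overline\omega$.

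\medskip\noindent\textsl{Key words:} heat equation, null-controllability, unbounded domain, actuator placement, control cost.

\smallskip\noindent\textsl{Mathematics Subject Classification:} 93B05, 93B07, 35K05.
\end{abstract}

\section{Introduction}

Let $Z\subset\R^n$, $n\ge2$, have finitely many points in each ball. We call $Z$ a \emph{layout} and the unit balls $B(z,1)$, $z\in Z$, its \emph{actuators}. Put
\[
\omega=\omega(Z)=\bigcup_{z\in Z}B(z,1),\qquad N(R)=\#\{z\in Z:|z|\le R\}.
\]
Consider the control system
\begin{align}
&w_t=\Delta w+\mathbf 1_\omega u,&&x\in\R^n,\ t\in(0,T),\label{eq}\\
&w(\cdot,0)=w^0,&&x\in\R^n,\label{ic}
\intertext{together with the terminal requirement}
&w(\cdot,T)=0,&&x\in\R^n.\label{ec}
\end{align}
Here $w^0\in L^2(\R^n)$ and $u\in L^2+L^\infty$ are real, and $w$ is given by Duhamel's formula. The controls we construct lie in $L^2\cap L^\infty$. Hence our controllability theorems, positive and negative, hold both for square integrable and for bounded controls.

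Two extreme situations are well understood. In the first, the control acts on a bounded set. Micu and Zuazua \cite{MZ} proved the lack of null-controllability on a half-axis controlled at its endpoint. Fardigola and Khalina \cite{FK} treated bounded controls on the half-axis. They described the reachable states by a Markov power moment problem and showed that no nonzero $L^2$ state can be steered to zero. In $\R^n$, the backward uniqueness theorem of \cite{ESS} forces a null-controllable state to vanish outside any ball containing $\omega$; see \cite{LS,Ru} for cones. In the second situation, all $L^2$ states are null-controllable. This happens iff $\omega$ is thick \cite{EV,WWZZ}, which requires $N(R)\ge cR^n$.

Thus finitely many actuators cannot remove heat that they do not enclose, while about $R^n$ of them remove every state. We ask how many are needed for \emph{localized} states. The closest earlier result known to us is that of Cannarsa, Martinez and Vancostenoble \cite{CMV}, who obtained null-controllability in weighted spaces on a half-axis from an infinite union of intervals. In one dimension a single actuator separates the space. For $n\ge2$ heat flows around the actuators, and it turns out that the size of the holes in the layout, which gives the necessary condition in \cite{Mi}, does not determine the answer.

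In Section \ref{p}, we show that about $\log^{n-1}r$ well placed actuators observe a solution in a ball of radius about $r$, with constants independent of $r$ (Theorem \ref{local}). In Section \ref{c}, we deduce the following for any $1$-Lipschitz function $\rho\ge2$ and $T\le1$. A suitable layout with $O(\log^{n-1}\rho(x))$ actuators in each ball $B(x,\rho(x)/2)$ steers to zero all states with $e^{\rho^2/T}w^0\in L^2$ (Theorem \ref{upper}). In particular, $N(R)=O(\log^nR)$ is enough for all compactly supported states. In Section \ref{l}, we prove the matching lower bound for arbitrary layouts (Theorem \ref{lower}). For the states with $e^{a|x|^\beta}w^0\in L^2$, the least order of $N(R)$ is therefore (Theorem \ref{law})
\begin{equation}\label{Nb}
\mathcal N_\beta(R)=\begin{cases}R^{n(1-\beta/2)}\log^{n-1}R,&0<\beta<2,\\ \log^nR,&\beta=2.\end{cases}
\end{equation}

Sections \ref{np} and \ref{cp} deal with compactly supported states in the plane, where the threshold is exactly $2\log^2R$. If $\limsup N(R)/\log^2R<2$, then the situation is that of \cite{FK}: a null-controllable state of this kind vanishes on the whole unbounded component of $\R^2\setminus\overline\omega$ (Theorem \ref{none}). For each $c_0>2$, some layout with $N(R)\sim c_0\log^2R$ steers all of them to zero in every time (Theorem \ref{all}). Section \ref{ex} contains examples, including the order of the logarithm of the least control cost for layouts of small positive density.

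We do not decide the borderline case $c_0=2$. For $n\ge3$, the lower bound $\log^nR$ is proved for the Gaussian class, and not for the smaller class of compactly supported states.

Several ideas are borrowed. The iteration in time in Section \ref{c} is a weighted form of the telescoping argument of \cite{Mi2,AEWZ}. The counting of linear conditions in Section \ref{l} imitates the construction of auxiliary polynomials in transcendence theory. Section \ref{np} uses power moments in time, as in \cite{FK}, and Moser's logarithmic estimate \cite{Mo}; solutions vanishing at both ends of the time interval were reduced to an elliptic problem, for sectors, in \cite{Ru}. Lemma \ref{treves} is a variant of the inequalities of Tr\`eves \cite{Tr}. A logarithmic effect of a small control ball on the cost was found, on certain compact manifolds, in \cite{LL}.

\section{Notation}\label{n}

Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $n$ and may change from line to line. Put $G_t(x)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$. A \emph{free solution} is a function $p(\cdot,t)=G_t*p_0$, where $p_0$ is a Schwartz function. By $\|p\|_+$ and $\|p\|_\cap$ we denote its norms in the spaces $L^1+L^2$ and $L^1\cap L^2$ over $\omega\times(0,T)$. A \emph{scale function} is a $1$-Lipschitz function $\rho:\R^n\to[2,\infty)$. We identify $\R^2$ with $\CC$, so that $\Delta=4\partial\bar\partial$.

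We use two standard facts on polynomials of degree at most $k$, $k\ge1$. If $f$ is such a polynomial in one variable and $I$ is an interval of length $l$, then
\begin{equation}\label{P1}
|f(\zeta)|\le \frac{C^k}{l}\int_I|f|,\qquad \zeta\in\CC,\ \dist(\zeta,I)\le l.
\end{equation}
If $Q$ is such a polynomial in $n$ variables, then
\begin{equation}\label{P2}
|Q(\xi)|\le\max(1,|\xi|/l)^k\max_{|\zeta_1|,\dots,|\zeta_n|\le l}|Q(\zeta)|,\qquad\xi\in\CC^n.
\end{equation}

\section{Preliminary}\label{p}

\begin{definition}
We call $w^0$ null-controllable in time $T$ if some control makes the solution of \eqref{eq}, \eqref{ic} satisfy \eqref{ec}.
\end{definition}

Condition \eqref{ec} means that
\[
\int w^0\,p(\cdot,T)\,dx+\int_0^T\!\!\int_\omega u(x,t)\,p(x,T-t)\,dx\,dt=0
\]
for all free solutions $p$. The Hahn--Banach theorem and the uniform boundedness principle therefore give the following.

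\begin{lemma}\label{dual}
\textup{(i)} If $|\int w^0p(\cdot,T)|\le A\|p\|_+$ for all free solutions, then $w^0$ is null-controllable in time $T$ with $\|u\|_{L^2},\|u\|_{L^\infty}\le A$.

\textup{(ii)} Let $\varphi\ge0$ be continuous. If all states with $e^\varphi w^0\in L^2$ are null-controllable in time $T$, then there is $A$ such that $\|e^{-\varphi}p(\cdot,T)\|_{L^2}\le A\|p\|_\cap$ for all free solutions.
\end{lemma}

Let $r\ge3$ and $q=\lceil\log r\rceil$. Let $\xi_1,\dots,\xi_q$ be the zeros of $T_q(\cdot/r)$, where $T_q$ is the Chebyshev polynomial. Our basic cluster is the flat grid
\[
Y_r=\{\xi_1,\dots,\xi_q\}^{n-1}\times\{0\}.
\]
It has $q^{n-1}$ points, and $\omega(Y_r)\subset B(0,nr)$. For an integer $k\ge\log r$, put
\[
O_{r,k}(p)=\frac k{r^2}\int_{-r^2/k}^0\int_{\omega(Y_r)}|p|\,dx\,dt.
\]

\begin{lemma}\label{poly}
Let $P$ be a polynomial of degree at most $k$ with $P_t=\Delta P$. Then $|P(x,0)|\le C^kO_{r,k}(P)$ for $|x|\le r/2$.
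\end{lemma}

\begin{proof}
Put $h=1/(2n)$ and $J=\bigcup_i[\xi_i-h,\xi_i+h]$. Let $E$ be the preimage of $[-1,1]$ under the polynomial $(2r/h)T_q(\cdot/r)$. Its points have the form $r\cos\phi$ with $|\cos q\phi|\le h/(2r)$, so $E\subset J$. For $|\zeta|\le r$, the Green function of $\CC\setminus E$ with pole at infinity satisfies
\[
g_E(\zeta)=\frac1q\,g_{[-1,1]}\Bigl(\frac{2r}hT_q(\zeta/r)\Bigr)\le\frac1q\log\Bigl(1+\frac{4r}h3^q\Bigr)\le C.
\]
The Bernstein--Walsh inequality $|f|\le e^{kg_E}\max_E|f|$ \cite[Section 5.5]{Ra} and \eqref{P1} now give
\begin{equation}\label{BW}
\max_{|\zeta|\le r}|f(\zeta)|\le C^k\int_J|f|\qquad\text{if }\deg f\le k.
\end{equation}

Let $f_0$ and $f_1$ be the restrictions of $P$ and $\partial_{x_n}P$ to $x_n=0$. Note that $J^{n-1}\times[-h,h]\subset\omega(Y_r)$. Apply \eqref{BW} in $x_1,\dots,x_{n-1}$ and \eqref{P1} in $x_n$ and $t$. This gives $|f_0|,|f_1|\le S:=C^kO_{r,k}(P)$ on the complex polydisc $|x_i|\le r$, $|t|\le r^2/k$. Let $\Delta'$ be the Laplacian in the first $n-1$ variables. By the equation,
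\[
P=\sum_{2i\le k}(\partial_t-\Delta')^i\Bigl(\frac{x_n^{2i}}{(2i)!}f_0+\frac{x_n^{2i+1}}{(2i+1)!}f_1\Bigr).
\]
For $t=0$ and $|x|\le r/2$, Cauchy's estimates give $|(\partial_t-\Delta')^if_j|\le n^i(2k/r)^{2i}S$. Hence $|P(x,0)|\le(1+r)e^{k\sqrt n}S$, and $r\le e^k$.
\end{proof}

\begin{theorem}\label{local}
There are $K\ge4n$ and $C_0\ge1$, depending only on $n$, with the following property. Let $r\ge3$, let $k\ge\log r$ be an integer, and let $p$ be a smooth solution of the heat equation on $\mathcal Q=\overline{B(0,Kr)}\times[-K^2r^2/k,0]$. Then
\[
|p(x,0)|\le C_0^k\,O_{r,k}(p)+e^{-k}\max_{\mathcal Q}|p|,\qquad|x|\le r/2.
\]
\end{theorem}

\begin{proof}
Assume $|p|\le1$ on $\mathcal Q$, and put $\mathcal Q'=B(0,nr)\times[-r^2/k,0]$. The constants $C$ below do not depend on $K$. Iterate the interior estimate $|\nabla p(x,t)|\le Cs^{-1}\sup_{B(x,s)\times[t-s^2,t]}|p|$ with $s=Kr/(4k)$. We get
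\[
|\partial_x^\gamma p|\le\Bigl(\frac{Ck}{Kr}\Bigr)^{|\gamma|}\quad\text{on }\mathcal Q',\qquad|\gamma|\le k+2.
\]
Let $P_0$ be the Taylor polynomial of degree $k$ of $p(\cdot,0)$ at the origin, and let $P=\sum_it^i\Delta^iP_0/i!$. Expand $p-P$ in $t$ with a remainder of order $I=\lfloor k/2\rfloor+1$. The function $\Delta^i(p(\cdot,0)-P_0)$ vanishes at the origin to order $k+1-2i$. Hence, on $\mathcal Q'$ and for large $K$,
\[
|p-P|\le\Bigl(\frac CK\Bigr)^{k+1}\sum_{i<I}\frac{k^i}{i!}\,\frac{k^{k+1-2i}}{(k+1-2i)!}+\Bigl(\frac CK\Bigr)^{2I}\frac{k^I}{I!}\le\Bigl(\frac {C'}K\Bigr)^{k},
\]
where $C'$ depends only on $n$. The volume of $\omega(Y_r)$ is at most $Cq^{n-1}\le C^k$. Lemma \ref{poly} thus gives $|p(x,0)|\le C^kO_{r,k}(p)+(C/K)^k$. It remains to take $K$ large.
\end{proof}

\section{Controllability of decaying states}\label{c}

\begin{theorem}\label{upper}
For each scale function $\rho$ there is a layout such that
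\begin{equation}\label{count}
\#\bigl(Z\cap B(x,\rho(x)/2)\bigr)\le C\log^{n-1}\rho(x),\qquad x\in\R^n,
\end{equation}
and, for every $T\in(0,1]$, each state with $e^{\rho^2/T}w^0\in L^2$ is null-controllable in time $T$ with
\[
\|u\|_{L^2}+\|u\|_{L^\infty}\le e^{C/T}\|e^{\rho^2/T}w^0\|_{L^2}.
\]
\end{theorem}

\begin{proof}
Fix the constants
\[
\delta=\frac1{48\log(eC_0)},\qquad\kappa=\frac{9K^2}\delta,\qquad\Lambda=\frac\kappa{12\delta},\qquad\varepsilon=\frac1{8\sqrt\Lambda}.
\]
Then $\varepsilon\le1/(4n)$. The function $r(x)=\max(3,\varepsilon\rho(x))$ is $\varepsilon$-Lipschitz. Choose a maximal family of centers $y$ for which the balls $B(y,r(y)/10)$ are disjoint. By maximality, the balls $B(y,r(y)/2)$ cover $\R^n$. Put
\[
Z=\bigcup_y\bigl(y+Y_{r(y)}\bigr).
\]
If the cluster of $y$ meets $B(x,\rho(x)/2)$, then $|y-x|\le\rho(x)/2+nr(y)$, whence $c\rho(x)\le r(y)\le C\rho(x)$. By comparison of volumes there are at most $C$ such centers. This proves \eqref{count}.

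Let $p$ be a free solution, and put $f(x,t)=|p(x,t)|e^{-\Lambda r(x)^2/t}$. Fix $x$ and $t\in(0,T]$, and put
\[
t'=(1-\delta)t,\qquad m=r(x)^2/t,\qquad k=\lceil\kappa m\rceil.
\]
Take a center $y$ with $|x-y|\le r(y)/2$. Then $r(y)\le2r(x)$ and $k\ge\log r(y)$. We apply Theorem \ref{local} at $(y,t)$ with $r=r(y)$.

A point $(x',s)$ of the corresponding cylinder $\mathcal Q$ satisfies $|x'-x|\le3Kr(x)$ and $\delta t/2\le s-t'\le\delta t$. Since $|x'-\xi|^2\ge|x-\xi|^2/2-|x-x'|^2$, we have
\[
G_{s-t'}(x'-\xi)\le(2\pi\delta t)^{-n/2}\exp\Bigl(\frac{\kappa m}4-\frac{|x-\xi|^2}{8\delta t}\Bigr).
\]
From $r(\xi)^2\le(1+\delta)r(x)^2+(1+1/\delta)\varepsilon^2|x-\xi|^2$ we get
\[
\frac{\Lambda r(\xi)^2}{t'}\le\Lambda m+\frac{\kappa m}4+\frac{|x-\xi|^2}{16\delta t}.
\]
As $p(\cdot,s)=G_{s-t'}*p(\cdot,t')$, these two inequalities give
\[
e^{-\Lambda m-k}\max_{\mathcal Q}|p|\le8^{n/2}e^{-\kappa m/2}\bigl(G_{4\delta t}*f(\cdot,t')\bigr)(x)\le\tfrac12\bigl(G_{4\delta t}*f(\cdot,t')\bigr)(x).
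\]
The coefficient of the observation integral is at most
\[
kC_0^ke^{-\Lambda m}\le(eC_0)^{2\kappa m}e^{-\Lambda m}=e^{-\Lambda m/2}\le e^{-r(x)^2},
\]
and the actuators of the cluster lie in $B(x,3nr(x))$. With $\Gamma(x)=e^{-|x|^2/(9n^2)}$ we obtain
\[
f(\cdot,t)\le\tfrac12G_{4\delta t}*f(\cdot,t')+\int_{t'}^t\Gamma*\bigl(\mathbf 1_\omega|p(\cdot,s)|\bigr)\,ds.
\]
Take $L^2$ norms and iterate along the times $(1-\delta)^jT$. Since $\|f(\cdot,t)\|_{L^2}$ is bounded, Young's inequality yields
\[
\|f(\cdot,T)\|_{L^2}\le\int_0^T\bigl\|\Gamma*(\mathbf 1_\omega|p(\cdot,s)|)\bigr\|_{L^2}\,ds\le C\|p\|_+.
\]
Finally, $\Lambda r^2\le\rho^2+9\Lambda$, and Lemma \ref{dual}(i) applies.
\end{proof}

For $\rho(x)=2+|x|$, each dyadic annulus is covered by boundedly many balls $B(x,\rho(x)/2)$. This gives the following.

\begin{corollary}
There is a layout with $N(R)=O(\log^nR)$ for which every compactly supported state is null-controllable in every time $T>0$.
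\end{corollary}

\section{Lower bound for the number of actuators}\label{l}

First we construct solutions that are almost invisible from a small number of actuators, wherever these are placed.

\begin{lemma}\label{test}
For each $A>0$ there are $B,c_*,R_0>0$, depending only on $n$ and $A$, with the following property. Let $R\ge R_0$ and $0<T\le R^2/\log R$. Suppose that the shell $R/B\le|z-x_0|\le BR$ contains at most $c_*\log^{n-1}R$ points of $Z$. Then there is a free solution $p\ne0$ with
\[
\|p\|_\cap\le e^{-AR^2/T}\|p(\cdot,T)\|_{L^2(B(x_0,2R))}.
\]
\end{lemma}

\begin{proof}
Let $x_0=0$ and $k=\lceil R^2/T\rceil$. Then $k\ge\log R$ and $R\le\sqrt{kT}\le2R$. We pass to the variables $x/\sqrt T$ and $t/T$, so the time interval becomes $[0,1]$. Since $1/k\le T\le e^{2k}$, this changes the norms by factors at most $C^k$.

\emph{Step 1: a space of solutions.} Let $Q$ be a polynomial of degree at most $k$ whose maximum modulus on the polydisc $|\xi_i|\le\sqrt k$ is $1$. Put
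\[
p(x,t)=\int_{\R^n}Q(\xi)e^{ix\cdot\xi-(1+t)|\xi|^2}d\xi.
\]
By \eqref{P2}, $|Q(\xi)|\le e^{\sqrt k|\xi|}$ on $\CC^n$. Also $|\xi|^j\le k^{j/2}e^{\sqrt k|\xi|}$ for $j\le k$. Hence
\begin{equation}\label{t1}
|\partial_x^\gamma p(x,t)|\le C^kk^{|\gamma|/2},\qquad|\gamma|\le k,\quad t\in\CC,\ |t-\tfrac12|\le1.
\end{equation}
Shifting $\xi$ to $\xi+i\sqrt k\,x/|x|$, we get
\begin{equation}\label{t2}
|p(x,t)|\le C^ke^{-\sqrt k|x|},\qquad0\le t\le1.
\end{equation}
Moreover,
\begin{equation}\label{t3}
S:=\|p(\cdot,1)\|_{L^2(B(0,\sqrt k))}\ge C^{-k}.
\end{equation}
Indeed, $p(x,1)e^{|x|^2/8}$ is a polynomial of degree at most $k$, so \eqref{P1} and \eqref{P2} give $|p(x,1)|\le C^kSe^{\sqrt k|x|-|x|^2/8}$. Fourier inversion then gives $|Q|\le C^kS$ on the polydisc.

\emph{Step 2: smallness on one ball.} Let $b\ge1$ be an integer; the constants $C$ do not depend on it. Let $s$ be large in terms of $b$, with $\log s\le k$. Put $\mu=\lceil bk/\log s\rceil$, so $\mu\le2bk/\log s\le k$. For a point $z$, impose the conditions
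\begin{equation}\label{cond}
\partial_t^j\partial_x^\gamma p(z,\tfrac12)=0,\qquad j<bk,\quad|\gamma|<\mu,\quad\gamma_n\le1.
\end{equation}
They are linear in $Q$, and their number is at most
\begin{equation}\label{num}
2bk\mu^{n-1}\le(2bk)^n/\log^{n-1}s.
\end{equation}
We claim that they imply
\begin{equation}\label{small}
|p|\le C^ke^{-bk/4}\quad\text{on }B(z,\sqrt k/s)\times[0,1].
\end{equation}

For $\gamma$ as in \eqref{cond}, the Schwarz lemma and \eqref{t1} give
\begin{equation}\label{jet}
|\partial_x^\gamma p(z,t)|\le C^k(3/4)^{bk}k^{|\gamma|/2}
\end{equation}
when $|t-\frac12|\le\frac34$. On $[0,1]$, taking $j\le k$ time derivatives costs a factor at most $(4k)^j$. Since $\partial_{x_n}^2p=(\partial_t-\Delta')p$, the bound \eqref{jet} holds on $[0,1]$ for all $|\gamma|<\mu$, with a larger $C$. So the Taylor polynomial of $p(\cdot,t)$ of degree $\mu-1$ at $z$ satisfies \eqref{small}. By \eqref{t1}, the remainder is at most
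\[
C^k\frac{(nk/s)^\mu}{\mu!}\le C^k\Bigl(\frac{en\log s}s\Bigr)^\mu\le C^ks^{-\mu/2}\le C^ke^{-bk/2}.
\]
The claim follows.

\emph{Step 3: counting.} Since $n\ge2$, we can fix a large $s_1=s_1(b)$ for which \eqref{num} is at most $k^n/(4\,n!)$. Put $B=\max(2s_1,3b)$ and $c_*=(2b)^{-n}/(4\,n!)$, and let $R_0\ge 2s_1$ be large. Impose \eqref{cond} at the origin with $s=s_1$, and at each point of $Z$ in the shell with $s=R$. There are at most $k^n/(2\,n!)$ conditions, while the polynomials of degree at most $k$ form a space of dimension at least $k^n/n!$. Hence some normalized $Q$ satisfies all of them.

The actuators centered in the shell or inside it are covered by balls on which \eqref{small} holds. The others lie in $|x|\ge b\sqrt k$, where \eqref{t2} gives the same bound. Taking the geometric mean with \eqref{t2}, we find $|p|\le C^ke^{-bk/8}e^{-|x|/2}$ on $\omega\times[0,1]$. By \eqref{t3}, $\|p\|_\cap\le C^ke^{-bk/8}S$. It remains to choose $b$ large in terms of $n$ and $A$.
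\end{proof}

\begin{theorem}\label{lower}
Let $\rho$ be a scale function and $a,T>0$. Suppose that all states with $e^{a\rho^2}w^0\in L^2$ are null-controllable in time $T$. Then there are $B,c_*>0$, depending only on $n$ and $aT$, and a number $R_1$ such that
\[
\#\{z\in Z:R/B\le|z-x|\le BR\}\ge c_*\log^{n-1}R
\]
for all $x\in\R^n$ and $R\ge\max(\rho(x),R_1)$.
\end{theorem}

\begin{proof}
Take $B$ and $c_*$ from Lemma \ref{test} with $A=9aT+1$. If the inequality fails for some $x$ and a large $R\ge\rho(x)$, the lemma provides a solution $p$. Since $\rho\le3R$ on $B(x,2R)$, it satisfies $\|p\|_\cap\le e^{-R^2/T}\|e^{-a\rho^2}p(\cdot,T)\|_{L^2}$. For large $R$ this contradicts Lemma \ref{dual}(ii).
\end{proof}

\begin{theorem}\label{law}
Let $a,T>0$ and $0<\beta\le2$, and let $\mathcal N_\beta$ be given by \eqref{Nb}. There is a layout with $N(R)=O(\mathcal N_\beta(R))$ for which all states with $e^{a|x|^\beta}w^0\in L^2$ are null-controllable in time $T$. Every layout for which these states are null-controllable in time $T$ satisfies $\liminf_{R\to\infty}N(R)/\mathcal N_\beta(R)>0$.
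\end{theorem}

\begin{proof}
Put $\rho(x)=1+(1+|x|)^{\beta/2}$. For the first assertion, apply Theorem \ref{upper} in time $\min(T,1)$ to the scale function $\max(2,\lambda\rho)$ with a small $\lambda>0$. By \eqref{count}, the annulus $R\le|x|\le2R$ contains $O(R^{n(1-\beta/2)}\log^{n-1}R)$ points of $Z$. Now sum over dyadic $R$.

For the second assertion, apply Theorem \ref{lower}. If $\beta<2$ and $R$ is large, the annulus $R/2\le|x|\le R$ contains at least a constant times $R^{n(1-\beta/2)}$ disjoint balls $\overline{B(x,B\rho(x))}$. Each contains at least $c_*\log^{n-1}\rho(x)$ points of $Z$. If $\beta=2$, take $x=0$ and sum over the disjoint shells corresponding to $R=(2B^2)^j$.
\end{proof}

\section{Lack of controllability in the plane}\label{np}

In this section $n=2$, and the constants may depend on the trajectory. If $N(R)=o(R)$, then arbitrarily large circles centered at the origin stay at distance more than $2$ from $Z$. Hence $\R^2\setminus\overline\omega$ has exactly one unbounded component, which we denote by $\Omega$.

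\begin{theorem}\label{none}
Let $n=2$ and $\limsup_{R\to\infty}N(R)/\log^2R<2$. If a compactly supported state $w^0$ is null-controllable in some time, then $w^0=0$ a.e.\ in $\Omega$.
\end{theorem}

\begin{proof}
Fix $c_0<2$ such that $N(R)\le c_0\log^2R$ for large $R$. Let $d(x)$ be the distance from $x$ to $\omega\cup\supp w^0$. Let $U$ be the unbounded component of $\{d>1\}$, which is again unique. By Duhamel's formula,
\begin{equation}\label{gauss}
|w|+|\nabla w|\le Ce^{-cd(x)^2}\quad\text{on }U\times[0,T].
\end{equation}

\emph{Step 1: if $F$ is holomorphic in $U$ and $|F|\le Ce^{-cd^2}$, then $F=0$.} Suppose that $F\not\equiv0$, and normalize it so that $|F|\le1/2$. For large $R$, the function $-\log(|F|^2+e^{-R^2})$ is smooth, positive and superharmonic. Its logarithm $g$ therefore satisfies $|\nabla g|^2\le-\Delta g$. Multiply by $\psi^2$, where $\psi$ is Lipschitz with compact support in $U$, and integrate by parts. The result is $\int|\psi\nabla g-\nabla\psi|^2\le\int|\nabla\psi|^2$. In particular,
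\begin{equation}\label{moser}
\int_{\{\psi=1\}}|\nabla g|^2\le\int|\nabla\psi|^2.
\end{equation}

Fix a small $\varepsilon>0$ and then a large $R_1$. Let $\psi_0$ be a radial cutoff with Dirichlet integral $O(1)$, equal to $1$ for $4R_1\le|x|\le R$ and to $0$ for $|x|\le2R_1$ and $|x|\ge2R$. For $z\in Z$ with $|z|\ge R_1$, let $\psi_z$ be the truncation to $[0,1]$ of
\[
\frac{\log(|x-z|/3)}{\log(|z|^{1-\varepsilon}/3)}.
\]
Let $\psi$ be the minimum of all these functions, restricted to $U$. Summation by parts gives
\begin{equation}\label{cap}
\int|\nabla\psi|^2\le C+\frac{2\pi}{1-2\varepsilon}\sum_{R_1\le|z|\le4R}\frac1{\log|z|}\le C+\frac{4\pi c_0}{1-2\varepsilon}\log R.
\end{equation}

Let $\Theta$ be the set of angles $\theta$ for which the ray $\arg x=\theta$ misses all the discs $B(z,|z|^{1-\varepsilon})$, $z\in Z$, $|z|\ge R_1$. The series $\sum_{z\ne0}|z|^{-\varepsilon}$ converges, so $|\Theta|\ge2\pi(1-\varepsilon)$ if $R_1$ is large. On such a ray, $\psi=1$ for $4R_1\le|x|\le R$, and $d(Re^{i\theta})\ge cR^{1-\varepsilon}$. Hence
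\[
g(Re^{i\theta})\ge(2-2\varepsilon)\log R-C.
\]
For almost all $\theta\in\Theta$ we have $F(4R_1e^{i\theta})\ne0$, and then $g(4R_1e^{i\theta})$ is bounded above as $R\to\infty$. For these $\theta$, the Cauchy--Schwarz inequality gives
\[
\liminf_{R\to\infty}\frac1{\log R}\int_{4R_1}^R|\partial_sg(se^{i\theta})|^2s\,ds\ge(2-2\varepsilon)^2.
\]
By Fatou's lemma, \eqref{moser} and \eqref{cap}, we get $8\pi(1-\varepsilon)^3\le4\pi c_0/(1-2\varepsilon)$. This is false for small $\varepsilon$, because $c_0<2$.

\emph{Step 2: moments.} Put $I_j(x)=\int_0^Tt^jw(x,t)\,dt$. In $U$ the solution vanishes at $t=0$ and at $t=T$. Hence $\Delta I_0=0$ and $\Delta I_j=-jI_{j-1}$ there. If $I_j$ is harmonic in $U$, then Step 1 applies to $F=\partial I_j$. So $I_j$ is constant, and the constant is $0$ by \eqref{gauss}. By induction all the moments vanish in $U$, and thus $w=0$ on $U\times(0,T)$. For $t>0$, the function $w(\cdot,t)$ is analytic in $\Omega$, so it vanishes there. It remains to let $t\to0$.
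\end{proof}

\section{Controllability in the plane}\label{cp}

\begin{theorem}\label{all}
Let $n=2$ and $c_0>2$. There is a layout with $N(R)\sim c_0\log^2R$ for which every compactly supported state is null-controllable in every time $T>0$ by a control in $L^2\cap L^\infty$.
\end{theorem}

The layout has two parts. Rings, which contain almost all the actuators, observe smooth time averages of a free solution. A few clusters $Y_r$ then improve the estimate enough to remove the averaging.

Fix $\alpha\in(2,\sqrt{2c_0})$, $\sigma\in(1,2-2/\alpha)$, and a small $\delta>0$ to be chosen in Lemma \ref{ring}. In this section the constants may depend on $c_0,\alpha,\sigma,\delta$. Put
\[
r_i=e^{\delta i},\qquad q_i=\lceil2c_0\delta^2i\rceil,\qquad Z_0=\bigcup_{i\ge1}\{z\in\CC:z^{q_i}=r_i^{q_i}\}.
\]
The set $Z_0$ has $c_0\log^2R+O(\log R)$ points in $B(0,R)$.

Let $\mathcal D=\{\exp(2^i):i\ge10\}$. For $D\in\mathcal D$ put $r_D=D(\log D)^{-1/4}$. Let $Z_D$ be the union of the clusters $y+Y_{r_D}$ over all $y\in\frac12r_D\mathbb Z^2$ with $D\le|y|\le4D$. It has $O(\log^{3/2}D)$ points, all of modulus at least $D/2$. Therefore the layout
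\[
Z=Z_0\cup\bigcup_{D\in\mathcal D}Z_D
\]
satisfies $N(R)=c_0\log^2R+O(\log^{3/2}R)$.

Put $U=\{z:\dist(z,Z_0)\ge1/4\}$, $h_i(z)=\log|1-(z/r_i)^{q_i}|$ and $a_i=\delta\alpha^2r_i^\alpha/q_i$.

\begin{lemma}\label{ring}
If $\delta$ is small, then there is $c_1>0$ such that, on $U$,
\[
2c_1|z|^\alpha-C\le\sum_ia_ih_i(z)\le C(1+|z|^\alpha),\qquad\sum_i|h_i(z)|\le C\log^3(2+|z|).
\]
\end{lemma}

\begin{proof}
The series converge locally uniformly on $U$, so we may assume that $|z|$ is large. Write $h_i=q_i\log^+(|z|/r_i)+e_i$. Here $e_i=\log|1-v^{q_i}|$, where $v$ is whichever of $z/r_i$ and $r_i/z$ has modulus at most $1$. A Riemann sum for $\int_0^\infty\alpha^2se^{-\alpha s}ds=1$ gives
\[
\sum_ia_iq_i\log^+(|z|/r_i)=\bigl(1+O(\delta)+o(1)\bigr)|z|^\alpha,
\]
where the constant in $O(\delta)$ does not depend on $\delta$.

Let $l$ minimize $|\log(|z|/r_l)|$. For $i\ne l$ we have $|e_i|\le Ce^{-\delta q_i|i-l|/2}$. Hence $\sum_{i\ne l}|e_i|\le C$ and, since $q_i\to\infty$, also $\sum_{i\ne l}a_i|e_i|=o(|z|^\alpha)$. By the partial fraction expansion of $1/(v^q-1)$, the number $|1-v^q|$ is at least the distance from $v$ to the $q$th roots of unity. Thus $-\delta l-C\le e_l\le\log2$ on $U$, and
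\[
a_le_l\ge-\frac{\alpha^2}{2c_0}\bigl(1+O(\delta)+o(1)\bigr)|z|^\alpha.
\]
Since $\alpha^2<2c_0$, the first assertion follows for small $\delta$. The second follows from the same decomposition and $q_i=O(i)$.
\end{proof}

Let $D\ge e$ and $M\ge1$ be parameters, and put $b=M/D^\alpha$. Define an entire function and a weight by
\[
E(z)=\prod_i\bigl(1-(z/r_i)^{q_i}\bigr)^{\lceil ba_i\rceil},\qquad W(z)=\frac{e^{c_1b|z|^\alpha}}{|E(z)|}.
\]
By Lemma \ref{ring}, $1/E$ decays on $U$ faster than any exponential, and
\begin{equation}\label{W}
\log W\le CM\log^3D\ \text{ on }U,\qquad\log W\ge-CM\log^3D\ \text{ on }U\cap\overline{B(0,4D)}.
\end{equation}

\begin{lemma}\label{treves}
Let $f$ be smooth and supported in $U$, and let $f$ and each of its derivatives be bounded. Then, for $k\ge1$ and $\rho_k=D(k/M)^{1/\alpha}$,
\[
\sup_UW|f|\le(C\rho_k/k)^{2k}\sup_UW|\Delta^kf|.
\]
\end{lemma}

\begin{proof}
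The function $\bar z^{k-1}/(\pi(k-1)!\,z)$ is a fundamental solution of $\bar\partial^k$. Hence, for any $\xi\in\CC$,
\[
\frac{f(z)}{E(z)}=\int\frac{(\bar z-\bar\zeta)^{k-1}}{\pi(k-1)!\,(z-\zeta)}\,e^{\xi(\zeta-z)}\,\frac{\bar\partial^kf(\zeta)}{E(\zeta)}\,dA(\zeta).
\]
Put $V(z)=c_1b|z|^\alpha$, and choose $\xi$ so that $\operatorname{Re}\xi(\zeta-z)=\nabla V(z)\cdot(\zeta-z)$. Since $\alpha\ge2$,
\[
V(\zeta)-V(z)-\nabla V(z)\cdot(\zeta-z)\ge cb|\zeta-z|^\alpha.
\]
It follows that $\sup W|f|$ is at most $\sup W|\bar\partial^kf|$ times
\[
\int_{\R^2}\frac{|y|^{k-2}e^{-cb|y|^\alpha}}{\pi(k-1)!}\,dy=\frac{2\,\Gamma(k/\alpha)}{\alpha(k-1)!\,(cb)^{k/\alpha}}\le(C\rho_k/k)^k.
\]
Complex conjugation gives the same inequality for $\partial^k$. Apply the two in succession.
\end{proof}

Put
\[
\lambda_i(M)=(M/D)^2(1+i/M)^\sigma,\qquad\Pi_j(M)=\lambda_1(M)\cdots\lambda_j(M),\qquad\Pi_0(M)=1.
\]
We omit the argument $M$ when it is fixed.

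\begin{lemma}\label{PL}
There is $C_1$, independent of $D$ and $M$, with the following property. Let $P$ be smooth on $\R^2$, with each derivative bounded and $\sup_j\|\Delta^jP\|_\infty/\Pi_j<\infty$. If
\[
\int_{B(z,1)}|\Delta^jP|\le\Pi_j\qquad\text{for all }z\in Z_0,\ j\ge0,
\]
then $|P(x)|\le\exp(C_1M\log^{C_1}D)$ for $|x|\le4D$.
\end{lemma}

\begin{proof}
Put $F_j=\Delta^jP$ and $S=\sup_j\sup_UW|F_j|/(e^j\Pi_j)$. This number is finite. Fix $j$, and put
\[
X=1+j/M,\qquad\gamma=\frac\sigma{2-2/\alpha}\in(\sigma/2,1),\qquad k=\lceil LMX^\gamma\rceil,
\]
where $L\ge1$ is a constant. With $C$ from Lemma \ref{treves},
\begin{equation}\label{gain}
(C\rho_k/k)^2\lambda_{j+k}\le C^2(LX^\gamma)^{2/\alpha-2}(3LX)^\sigma=3^\sigma C^2L^{\sigma-2+2/\alpha}.
\end{equation}
We fix $L$ so that the right side is at most $e^{-2}$.

First we estimate $F_j$ near a point $z\in Z_0$. We have $\sqrt{\lambda_{j+i}}\le(M/e)(X+i/M)^\gamma\le(k+i)/e$. Hence
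\[
\sum_{i\ge0}\frac{\Pi_{j+i}}{(2i)!}\le\Pi_j\sum_{i\ge0}e^{-2i}\frac{(k+i)^{2i}}{(2i)!}\le2e^k\Pi_j.
\]
So the series $\sum_i(-1)^iy^{2i}F_{j+i}(x)/(2i)!$ converges uniformly on $B(z,1)\times(-1,1)$. Its sum is harmonic in $(x,y)$, equals $F_j$ for $y=0$, and has $L^1$ norm at most $4e^k\Pi_j$. The interior estimates for harmonic functions give
\begin{equation}\label{int}
|\partial_x^\nu F_j|\le C^{|\nu|+1}|\nu|!\,e^k\Pi_j\quad\text{on }\overline{B(z,1/2)}.
\end{equation}

Take a cutoff $\eta$ that vanishes where $\dist(\cdot,Z_0)\le1/4$ and equals $1$ where $\dist(\cdot,Z_0)\ge1/2$. By repeated mollification \cite[Section 1.4]{Ho}, we can arrange that each derivative of $\eta$ is bounded and $|\partial_x^\nu\eta|\le(Ck)^{|\nu|}$ for $|\nu|\le2k$. Where $\dist(\cdot,Z_0)\le1/2$, estimate \eqref{int} gives $|\Delta^k(\eta F_j)|\le(Ck)^{2k}\Pi_j$. Elsewhere, $\Delta^k(\eta F_j)=F_{j+k}$. Apply Lemma \ref{treves} to $\eta F_j$, and use \eqref{int} for $(1-\eta)F_j$. Since $\Pi_{j+k}\le\lambda_{j+k}^k\Pi_j$ and $\rho_k\ge1$, we obtain from \eqref{gain}
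\[
\frac{\sup_UW|F_j|}{e^j\Pi_j}\le e^{-k}S+e^{-j}(C\rho_k)^{2k}\sup_UW.
\]
Because $\gamma<1$, we have, uniformly in $j$,
\[
-j+2k\log(C\rho_k)\le M\bigl(1-X+CX^\gamma(\log D+\log X)\bigr)\le CM\log^CD.
\]
Take the supremum over $j$ and absorb $e^{-k}S\le S/2$. By \eqref{W}, $S\le\exp(CM\log^CD)$. The assertion follows from \eqref{W} on $U$, and from \eqref{int} with $j=0$ outside $U$.
\end{proof}

From now on $T>0$ is fixed, and $p$ is a free solution normalized by
\begin{equation}\label{norm}
\int_0^T\!\!\int_{B(z,1)}|p|\le1\qquad\text{for all }z\in Z.
\end{equation}

\begin{lemma}\label{avg}
Let $\varepsilon>0$, and let $D\in\mathcal D$ be sufficiently large. Let $M\ge1$, and let $g\in C_c^\infty(T/4,T)$ satisfy $|g^{(j)}|\le\Pi_j(M)$ for all $j\ge0$. Then
\begin{align}
\Bigl|\int g(t)p(x,t)\,dt\Bigr|&\le\exp(C_1M\log^{C_1}D),&&|x|\le4D,\label{a1}\\
\Bigl|\int g(t)p(x,t)\,dt\Bigr|&\le C_{D,T}\,e^{\varepsilon M},&&2D\le|x|\le3D.\label{a2}
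\end{align}
\end{lemma}

\begin{proof}
The function $P(x,s)=\int g(t)p(x,t+s)\,dt$ solves the heat equation for $-T/4\le s\le0$, and $\Delta^jP=(-1)^j\int g^{(j)}(t)p(x,t+s)\,dt$. By \eqref{norm}, Lemma \ref{PL} applies to each $P(\cdot,s)$. Thus $|P|\le e^H$ for $|x|\le4D$, where $H=C_1M\log^{C_1}D$. This proves \eqref{a1}.

Put $r=r_D$ and $\nu=\lfloor(\log D)^{1/4}/(K+1)\rfloor$. For $0\le i\le\nu$, let
\[
\mathcal Q_i=\{D+i(K+1)r\le|x|\le4D-i(K+1)r\}\times[-(1-i/\nu)T/4,\,0].
\]
Let $\kappa=1/(8\log(eC_0))$. Suppose that $|P|\le e^h$ on $\mathcal Q_i$, where $i<\nu$ and $h\ge h_0(D,T)$ is large. Put $k=\lceil2\kappa h\rceil$. For $(x,s)\in\mathcal Q_{i+1}$, there is a cluster of $Z_D$ whose center $y$ satisfies $|x-y|\le r/2$. The cylinder of Theorem \ref{local} at $(y,s)$ lies in $\mathcal Q_i$. That theorem and \eqref{norm} give
\[
|P(x,s)|\le C_0^k\lceil\log r\rceil+e^{h-k}\le e^{(1-\kappa)h}.
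\]
If $(1-\kappa)^\nu H\ge h_0$, we can repeat this $\nu$ times. We get $|P(x,0)|\le\exp((1-\kappa)^\nu H)$ for $2D\le|x|\le3D$. For large $D$ we have $(1-\kappa)^\nu C_1\log^{C_1}D\le\varepsilon$, and \eqref{a2} follows. If $(1-\kappa)^\nu H<h_0$, then $H$ is bounded in terms of $D$ and $T$, and \eqref{a2} follows from \eqref{a1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{all}]
We show that, for every sufficiently large $D\in\mathcal D$, condition \eqref{norm} implies
\begin{equation}\label{goal}
|p(x_0,T)|\le C_{D,T},\qquad|x_0|\le D.
\end{equation}
The integrals in \eqref{norm} are at most $C_T\|p\|_+$, so the theorem then follows from Lemma \ref{dual}(i).

Assume $D^2\ge T$. For $\theta\in\{T/2,T/4,\dots\}$ put $M_\theta=D^2/\theta$. Directly from the definition,
\begin{equation}\label{lam}
\sum_{i\ge1}\frac1{\lambda_i(M_\theta)}\le\frac\theta{\sigma-1},\qquad\lambda_i(M_\theta)\ge\frac i\theta,\qquad A^{2-\sigma}\le\frac{\lambda_i(AM)}{\lambda_i(M)}\le A^2\quad(A\ge1).
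\end{equation}
Convolve a step function with the normalized indicators of intervals of lengths $(\sigma-1)/(2\lambda_i(M_\theta))$, $i\ge1$ \cite[Section 1.3]{Ho}. We get a smooth function $\phi_\theta$ equal to $0$ for $t\le T-\theta$ and to $1$ for $t\ge T-\theta/2$, with $|\phi_\theta^{(j)}|\le C^j\Pi_j(M_\theta)$.

Let $\phi=\phi_{T/2}$, and let $\chi\in C_c^\infty(B(0,3D))$ equal $1$ on $B(0,2D)$. Write $G=G_{T-t}(x-x_0)$. Differentiating $\int p\,\phi\chi G\,dx$ in $t$, we obtain
\begin{equation}\label{rep}
p(x_0,T)=\int_0^T\!\!\int p\,\phi'\chi G\,dx\,dt+\int_0^T\!\!\int p\,\phi\,\Phi\,dx\,dt,\qquad\Phi=2\nabla\chi\cdot\nabla G+G\Delta\chi.
\end{equation}

In the second integral, write $\phi=\sum_\theta(\phi_\theta-\phi_{\theta/2})$ for $t<T$. The function $g_\theta=(\phi_\theta-\phi_{\theta/2})\Phi$ is supported where $2D\le|x|\le3D$ and $\theta/4\le T-t\le\theta$. For such $x$ and $t$, the function $\Phi(x,\cdot)$ is holomorphic in the disc of radius $(T-t)/2$ about $t$. Since $|x-x_0|\ge D$, it is bounded there by $C_{D,T}\theta^{-2}e^{-M_\theta/6}$. Cauchy's estimates, the Leibniz rule, the inequality $\Pi_i\Pi_{j-i}\le\Pi_j$ and \eqref{lam} give
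\[
|\partial_t^jg_\theta|\le C_{D,T}\,\theta^{-2}e^{-M_\theta/6}\,\Pi_j(AM_\theta),
\]
where $A\ge1$ depends only on $\sigma$. Choose $D$ so large that Lemma \ref{avg} holds with $\varepsilon=1/(12A)$. Apply \eqref{a2} to $g_\theta(x,\cdot)$ for each $x$, and integrate in $x$. The second integral in \eqref{rep} is then bounded by
\[
C_{D,T}\sum_\theta\theta^{-2}e^{-D^2/(12\theta)}<\infty.
\]

In the first integral, $\phi'\chi G$ is supported where $|x|\le3D$ and $T/2\le t\le3T/4$. As $\lambda_{j+1}$ grows polynomially in $j$, the same estimates give $|\partial_t^j(\phi'\chi G)|\le C_{D,T}\Pi_j(M)$ for some $M=M(D,T)$. By \eqref{a1}, this integral is also bounded by a constant $C_{D,T}$. This proves \eqref{goal}.
\end{proof}

\section{Examples}\label{ex}

\begin{example}[The least cost at a given density]
Let $\mathcal C(Z,T)\in(0,\infty]$ be the least constant such that each $w^0\in L^2$ has a null control with $\|u\|_{L^2}\le\mathcal C(Z,T)\|w^0\|_{L^2}$. Let $\mathcal C_d(T)$ be its infimum over the layouts with $\limsup N(R)/R^n\le d^{-n}$. Then, for $d\ge d_0(n)$ and $0<T\le1$,
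\begin{equation}\label{cost}
c\,\frac{d^2(\log d)^{2-2/n}}T\le\log\mathcal C_d(T)\le C\,\frac{d^2(\log d)^{2-2/n}}T.
\end{equation}
Indeed, put $\rho_d=d(\log d)^{1-1/n}$. For the upper bound, apply Theorem \ref{upper} with $\rho$ equal to a large constant multiple of $\rho_d$. By \eqref{count}, the layout has the required density. For the lower bound, let $R$ be a small constant multiple of $\rho_d$, and take $B,c_*$ from Lemma \ref{test} with $A=1$. Averaging over $x_0$, we find a closed ball of radius $BR$ with at most $2(BR/d)^n\le c_*\log^{n-1}R$ points of $Z$. The lemma and duality give $\mathcal C(Z,T)\ge e^{R^2/T}$.

For comparison, the estimate for thick sets in \cite{NTTV} gives the exponent $Cd^2\log^2d/T$ for a lattice of spacing $d$, while the holes of the layout account only for $cd^2/T$. By \eqref{cost}, the optimum lies strictly between these orders.
\end{example}

\begin{example}[Polynomial decay]
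Fix $s,T>0$, and consider the states with $(1+|x|)^sw^0\in L^2$. Apply Theorems \ref{upper} and \ref{lower} with scale functions comparable to $\sqrt{\log(2+|x|)}$, as in the proof of Theorem \ref{law}. The least order of $N(R)$ for this class is
\[
R^n(\log\log R)^{n-1}(\log R)^{-n/2}.
\]
\end{example}

\begin{example}[Small relative holes are not enough]
In the plane, let $Z=\{e^{2\pi(j+il)/q}:j\ge0,\ 0\le l<q\}$, where $q$ is a large integer. Each point $x$ with $|x|\ge1$ is within $C|x|/q$ of an actuator, and the uncontrolled region contains no sector of opening greater than $2\pi/q$. However, $N(R)=O(\log R)$. By Theorem \ref{none}, for any $q$, a compactly supported null-controllable state vanishes on the unbounded component of $\R^2\setminus\overline\omega$.
\end{example}

\begin{thebibliography}{99}\small

\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475.

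\bibitem{CMV} P. Cannarsa, P. Martinez and J. Vancostenoble, Null controllability of the heat equation in unbounded domains by a finite measure control region, ESAIM Control Optim. Calc. Var. 10 (2004), 381--408.

\bibitem{EV} M. Egidi and I. Veseli\'c, Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost, Arch. Math. 111 (2018), 85--99; arXiv:1711.06088.

\bibitem{ESS} L. Escauriaza, G. Seregin and V. \v Sver\'ak, Backward uniqueness for parabolic equations, Arch. Ration. Mech. Anal. 169 (2003), 147--157.

\bibitem{FK} L. Fardigola and K. Khalina, Reachability and controllability problems for the heat equation on a half-axis, J. Math. Phys. Anal. Geom. 15 (2019), 57--78; arXiv:1812.11208.

\bibitem{Ho} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, Springer, 1983.

\bibitem{LL} C. Laurent and M. L\'eautaud, Observability of the heat equation, geometric constants in control theory, and a conjecture of Luc Miller, Anal. PDE 14 (2021), 355--423.

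\bibitem{LS} L. Li and V. \v Sver\'ak, Backward uniqueness for the heat equation in cones, Comm. Partial Differential Equations 37 (2012), 1414--1429; arXiv:1011.2796.

\bibitem{MZ} S. Micu and E. Zuazua, On the lack of null-controllability of the heat equation on the half-line, Trans. Amer. Math. Soc. 353 (2001), 1635--1659.

\bibitem{Mi} L. Miller, On the null-controllability of the heat equation in unbounded domains, Bull. Sci. Math. 129 (2005), 175--185; arXiv:math/0404382.

\bibitem{Mi2} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{Mo} J. Moser, On Harnack's theorem for elliptic differential equations, Comm. Pure Appl. Math. 14 (1961), 577--591.

\bibitem{NTTV} I. Naki\'c, M. T\"aufer, M. Tautenhahn and I. Veseli\'c, Sharp estimates and homogenization of the control cost of the heat equation on large domains, ESAIM Control Optim. Calc. Var. 26 (2020), Paper 54; arXiv:1810.10975.

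\bibitem{Ra} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, 1995.

\bibitem{Ru} A. R\"uland, On the backward uniqueness property for the heat equation in two-dimensional conical domains, Manuscripta Math. 147 (2015), 415--436; arXiv:1310.6655.

\bibitem{Tr} F. Tr\`eves, Relations de domination entre op\'erateurs diff\'erentiels, Acta Math. 101 (1959), 1--139.

\bibitem{WWZZ} G. Wang, M. Wang, C. Zhang and Y. Zhang, Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$, J. Math. Pures Appl. 126 (2019), 144--194.

\end{thebibliography}

\end{document}
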